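# Approximation of Boolean Functions by Symmetric Networks: The Cost of Symmetry with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

For every $n$ we construct a Boolean function of $n$ rows of polynomially many bits that is invariant under permutations of the rows and is classified by a sigmoidal network with one hidden layer of polynomial size. We prove that, under the symmetry constraints of any group $G$ of row permutations, one hidden layer needs at least $|G|$ units to classify this function, whatever the weights and activation functions. Averaging over the group is therefore optimal in the worst case, up to a factor polynomial in $n$.

## 1 Introduction

When a Boolean function has symmetries, it is natural to build them into the network that is to learn it. Let the input be a Boolean matrix $x$ with $n\ge2$ rows of $c$ bits each. We consider networks with one hidden layer,

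$$y_j=\varphi_j(W_j\cdot x-L_j),\qquad p=\sum_{j=1}^kU_jy_j-L_0,\qquad z=\sigma(p),\tag{1.1}$$

where $W_j$ is a real $n\times c$ matrix and $\sigma(\alpha)=1/[1+\exp(-\alpha)]$. The network is *sigmoidal* if every $\varphi_j$ is $\sigma$. Our lower bounds allow arbitrary real functions $\varphi_j$. The network *classifies* $f$ if $z>1/2$ wherever $f=1$ and $z<1/2$ wherever $f=0$. Scaling $p$ then brings $z$ as close to $f$ as we wish.

Let $G$ be a group of permutations of the rows. The network is *$G$-symmetric* if applying any $g\in G$ to all the $W_j$ merely permutes the hidden units, together with their activations, thresholds, and output weights. For $n=2$ and $c=1$ these are the symmetry constraints of Blum (1989), who solved XOR and the other symmetric two-variable functions with two hidden units that are exchanged when the inputs are exchanged.

In that case the constraints do no harm. They also do no harm to a single threshold unit, whose weights can be averaged over $G$ (Minsky and Papert 1969). With a hidden layer one can still average $p$, so if $k$ units classify a $G$-invariant function, then $|G|k$ units do so symmetrically. But $|G|$ may be $n!$, and one would hope for much less. For instance, when $c=1$, every fully symmetric function is classified by $n$ symmetric units. The question matters whenever a constrained network fails to learn: could a network of comparable size have succeeded without the constraints?

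We show that the factor $|G|$ cannot be avoided, for any $G$, once the rows may have polynomial length. There is a fully row-symmetric function $f_n$ that is classified by polynomially many sigmoidal units, and yet every network 1.1 that classifies it has a hidden unit whose $n$ rows of weights are pairwise different. The orbit of that unit has $|G|$ elements. No margin and no bound on the weights is assumed. We also find a distribution of training patterns for which the constant output $1/2$ is a local minimum of the mean square error in every $G$-symmetric sigmoidal network with fewer than $|G|$ hidden units.

Most earlier work concerns real inputs. Ravanbakhsh (2020) proved that hidden orbits of size $|G|$ suffice for universal approximation. Maron *et al.* (2019) and Pacini *et al.* (2025) showed that smaller symmetric architectures can fail to be universal, the latter by using differential operators that annihilate the hidden units. Failure of universality does not by itself give a classification problem that is easy without the constraints. In fact, a shallow rectifier network that is invariant on all real inputs is essentially symmetric already (Agrawal and Ostrowski 2022; Bökman and Kahl 2023).

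Zweig and Bruna (2022) separate two symmetric architectures exponentially, and a recent preprint (*The cost of symmetry* 2026) proves polynomial separations for permutation-invariant circuits. For Boolean circuits of unrestricted depth on graphs, a superpolynomial cost of symmetry follows from Anderson and Dawar (2017). We know of no earlier result that determines the cost for classification by one hidden layer.

Our function is a decision list of equality tests, like that of Chattopadhyay and Mande (2018). The proof uses the idea of Beigel (1994) that a function having the signs of such a list must grow along it. His argument is for polynomials of low degree, whereas our units may depend arbitrarily on almost the whole input. The new step is the lemma proved in Section 3, which handles such units.

## 2 Nonexistence of Small Symmetric Solutions

Let $K=n(n-1)/2$. A *cell* consists of $2K$ bits, a plus bit and a minus bit for each pair $e=\{i,i'\}$ of row indices. Its *imbalance* is the sum of its plus bits less the sum of its minus bits. A *column* consists of one cell in each row. It is *balanced* if its $n$ imbalances $\beta_1,\dots,\beta_n$ are all zero. This property is invariant under permutations of the rows.

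Since $|\beta_i|\le K$, a column is balanced exactly when the integer $\theta=\sum_i(K+1)^i\beta_i$ is zero. Hence its indicator is the limit of two sigmoidal units,

$$\lim_{\lambda\to\infty}\ \sigma[\lambda(\theta+\tfrac12)]-\sigma[\lambda(\theta-\tfrac12)].\tag{2.1}$$

The lower bounds use special inputs $x(X)$, where $X=(X_e)$ assigns a set of columns to each pair $e$. Let $e=\{i,i'\}$ with $i<i'$. In every column, set the minus bit for $e$ to 1 in row $i$. Set the plus bit for $e$ to 1 in row $i'$ if the column belongs to $X_e$, and in row $i$ otherwise. All other bits are 0. These inputs have two properties.

(i) A column is balanced exactly when it belongs to no $X_e$. Indeed, such a column is clearly balanced, while each $X_e$ that contains a column adds $i'-i>0$ to its sum $\sum_r r\beta_r$.

(ii) A hidden unit with equal weights in rows $i$ and $i'$ does not depend on $X_{\{i,i'\}}$. Indeed, changing this set only moves ones between corresponding positions of these two rows.

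We also use a familiar identity from multiparty communication (Babai *et al.* 1992). Call a real function $p(X_1,\dots,X_K)$ a *cylinder sum* if it is a sum of functions each of which is independent of at least one argument. Choose an alternative value $X_i'$ for each argument, and let $X^T$ use the alternatives for $i\in T$. The terms cancel in pairs, so

$$\sum_{T\subseteq\{1,\dots,K\}}(-1)^{|T|}p(X^T)=0.\tag{2.2}$$

By (ii), if every $W_j$ has two equal rows, then $p(x(X))$ is a cylinder sum. This is the case in every $G$-symmetric network with fewer than $|G|$ hidden units, because a matrix with pairwise different rows has $|G|$ different images under $G$.

We begin with the simpler problem of fitting prescribed target values, for which two unconstrained hidden units already show the effect.

**Theorem 1.** *Let the input be a single column. Let the target $t(x)$ be $t_1$ if it is balanced and $t_0$ otherwise, where $0<t_0<t_1<1$, and let $E=\sum_x[z(x)-t(x)]^2/2$. Sigmoidal networks with two hidden units have $\inf E=0$, and so do $G$-symmetric sigmoidal networks with $2|G|$ hidden units. Over all $G$-symmetric networks with fewer than $|G|$ hidden units, $\inf E>0$.*

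**Proof.** The first assertions follow from 2.1 and averaging. For the last, apply 2.2 to the $2^K$ inputs $x(X)$. By (i), exactly one of them is balanced. Hence at one of these inputs $p$ differs from $\sigma^{-1}(t(x))$ by at least $2^{-K}[\sigma^{-1}(t_1)-\sigma^{-1}(t_0)]$. This bounds $E$ away from zero. ∎

The error in Theorem 1 is very small, and it does not prevent correct classification: the symmetric quadratic $1/2-\sum\beta_i^2$ has the right sign everywhere. To force a wrong answer we need many columns. Put

$$d=100K^2,\quad w=100Kd,\quad D=2Kw,\quad J=20K^3,\quad H=2K^2JD,\tag{2.3}$$

and $b=KH+K(K-1)w$. Take $m=Kb$ columns, divided into classes $C_1,\dots,C_K$ of $b$ columns each. Then $m=O(n^{22})$ and $c=2Km=O(n^{24})$. We have not tried to minimize these exponents.

The *level* of an input is the largest $t$ such that $C_t$ contains a balanced column, or 0 if there is none. Let $f_n(x)=1$ if the level is even and $f_n(x)=0$ if it is odd. This function is invariant under all permutations of the rows.

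**Theorem 2.** *The function $f_n$ is classified by a sigmoidal network with $2m$ hidden units. Every network 1.1 that classifies it, with any real weights and any activations, has a hidden unit whose $n$ rows of weights are pairwise different. Consequently, for every group $G$ of row permutations, the least number $k_G$ of hidden units in a $G$-symmetric sigmoidal network classifying $f_n$ satisfies*

$$|G|\le k_G\le 2m|G|.$$

*If arbitrary activations are allowed, the least number is exactly $|G|$.*

The proof rests on the following lemma. For sets of columns $X=(X_1,\dots,X_K)$, let $\ell(X)$ be the largest $t$ such that $C_t$ is not contained in $X_1\cup\dots\cup X_K$, or 0 if there is none.

**Lemma.** *There is no cylinder sum $p$ such that $(-1)^{\ell(X)}p(X)>0$ for all $X$.*

**Proof of Theorem 2.** Let $N_t$ be the number of balanced columns in $C_t$. Since $0\le N_t\le b$, the last nonzero term of

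$$1+\sum_{t=1}^K(-1)^t(b+2)^tN_t\tag{2.4}$$

is larger in absolute value than the sum of all the earlier ones. So 2.4 is positive when $f_n=1$ and negative when $f_n=0$. Replacing each column indicator by 2.1, with $\lambda$ large, gives a network with $2m$ units. Averaging its $p$ over $G$ gives $k_G\le2m|G|$.

Suppose that a network classifies $f_n$ and that each of its weight matrices has two equal rows. By (i), the level of $x(X)$ is $\ell(X)$. By (ii), $p(x(X))$ is a cylinder sum. This contradicts the lemma. Thus some weight matrix has pairwise different rows, and a $G$-symmetric network contains its $|G|$ images.

Finally, choose $W$ so that $W\cdot x$ is one-to-one on Boolean inputs. With a suitable activation this single unit classifies $f_n$, and so does its average over $G$. ∎

**Example 1.** Let $G$ be the full symmetric group. One symmetric hidden layer needs $n!$ units for $f_n$. Two symmetric sigmoidal hidden layers need only $(2n+1)m$. The first tests each cell for zero imbalance as in 2.1, the second tests whether all $n$ cells of a column pass, and the output unit forms 2.4. So the factorial cost can be removed either by dropping the constraints or by adding a layer.

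**Example 2.** A smaller gap, still superpolynomial, occurs for an ordinary graph property and with small weights. Here a classical theorem takes the place of the lemma. The input is a graph on $N\ge10$ vertices, the symmetries are the relabelings of the vertices, and the property is that two vertices have the same set of neighbors.

Take a prime $q$ with $N^3<q\le2N^3$. For each pair of vertices $u,u'$ and each residue $a$ modulo $q$, test as in 2.1 whether

$$\sum_{v=0}^{N-1}(x_{uv}-x_{u'v})(a^v\bmod q)=0.$$

A pair with equal neighborhoods passes all $q$ tests. Any other pair passes at most $N-1$, since a nonzero polynomial of degree less than $N$ has at most that many roots modulo $q$. The total number of tests passed is thus more than $N^3$ or less than $N^3/2$, according as the property holds or fails. This gives a sigmoidal network of polynomial size with polynomially bounded weights.

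Now let $r=\lfloor(N/10)^{1/3}\rfloor$ and $M=N-2r\ge8r^3$. We show that a symmetric network with any activations needs at least $\binom Mr=N^{\Omega(N^{1/3})}$ hidden units. Take a clique on $M$ vertices, and choose in it $r$ boxes of $4r^2$ pairs of vertices, all disjoint. Give box $j$ two of the remaining vertices, $u_j$ and $v_j$, and give each pair a Boolean variable. Join $u_j$ to the first vertex of each pair in its box. Join $v_j$ to the first vertex if the variable is 1 and to the second if it is 0. This graph has the property exactly when all the variables of some box are 1.

Consider the $M\times2r$ matrix of a unit's weights on the edges leaving the clique. If no $M-r+1$ of its rows are equal, then some union of classes of equal rows has size between $r$ and $M-r$, and the matrix has at least $\binom Mr$ images under row permutations. In a smaller symmetric network, therefore, each unit has at most $r-1$ exceptional rows and depends on at most $r-1$ of the variables. So $p$ is a polynomial of degree less than $r$. But by the one-in-a-box theorem of Minsky and Papert (1969), a polynomial whose sign gives the OR of $r$ ANDs, each on its own $4r^2$ variables, has degree at least $r$.

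## 3 Signs of Cylinder Sums

We now prove the lemma. Think of $K$ players, with player $i$ *covering* the columns in $X_i$. We shall show that $|p|$ can be made to grow at the price of raising the level by at most one, and that 2.2 leads from the top level back to level 0 with a smaller loss than has been gained. Repeating these steps would use up the columns on which growth depends. We therefore give each player an age, and return a player to its starting set when it becomes too old. This confines the argument to a finite set of states, on which we can take a maximum.

**Proof of the Lemma.** Suppose that $p$ exists. Average it over all permutations of the columns that preserve each class. It remains a cylinder sum with the same signs. Its value now depends only on how many columns of each class are covered by exactly each set of players.

*Step 1. A polynomial in one variable.* For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. We need a polynomial $\omega(u)=\sum_N\omega_Nu^N$ of degree at most $d$, divisible by $(1-u)^K$, such that

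$$\omega_0=1,\qquad\omega_1<0,\qquad\sum_{N\ge2}|\omega_N|<0.04.\tag{3.1}$$

We use nodes at multiples of the squares, as in Špalek (2008). Let $Z=\{0,1\}\cup\{100j^2:1\le j<K\}$. For $N\in Z$ take $\omega_N$ proportional to $1/\prod_{N'\in Z\setminus\{N\}}(N-N')$, normalized by $\omega_0=1$. Take $\omega_N=0$ for other $N$.

These are the coefficients of a divided difference of order $K$. They annihilate all polynomials of degree less than $K$, so $(1-u)^K$ divides $\omega$. Direct calculation gives

$$\omega_1=-\prod_{j=1}^{K-1}\frac{100j^2}{100j^2-1},\qquad
|\omega_{100j^2}|=\frac{2}{100j^2-1}\cdot\frac{(K-1)!^2}{(K-1-j)!\,(K-1+j)!}\le\frac2{99j^2},$$

which proves 3.1. Since $\omega(1)=0$, we have $\|\omega\|<3$. Exact division by $1-u$ replaces the coefficients by at most $d$ partial sums. Hence

$$\|\omega(u)/(1-u)^j\|\le3d^{\,j},\qquad0\le j\le K.\tag{3.2}$$

*Step 2. Smoothing.* In each class, reserve $2w$ *spare* columns for each pair of players. Call the other $KH$ columns *working* columns, and allot $H$ of them to each player. Let $A_i$ be the set of all working columns allotted to player $i$, in all classes together.

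Let $\tau(g)=\max(w-|g|,0)/w^2$. This is an even probability distribution on the integers, and

$$|\tau(g-1)-\tau(g)|\le[\tau(g-w)+\tau(g)+\tau(g+w)]/w.\tag{3.3}$$

Indeed, both sides equal $1/w^2$ for $-w<g\le w$, and the left side is zero elsewhere.

Independently for each class and each pair of players, draw $g$ from $\tau$. Let one player of the pair alone cover $w+g$ of their spare columns, and the other alone cover the remaining $w-g$. From now on $X$ denotes sets of working columns, and $P(X)$ is the expectation of $p$ when these random spare columns are added.

The function $P$ is a cylinder sum and is invariant under permutations of the working columns within a class. Spare columns are always covered, so all the values of $p$ that are averaged in $P(X)$ have the sign $(-1)^{\ell(X)}$, where the level is now determined by the working columns. In particular $P(X)\ne0$.

*Step 3. A state of maximum score.* A *state* consists of $X$ and integer *ages* $0\le a_i\le J$ such that

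$$|A_i\setminus X_i|\le a_iD,\qquad|X_i\setminus A_i|\le(KJ+a_i)D\qquad(1\le i\le K).\tag{3.4}$$

For example, $X_i=A_i$ with all ages zero is a state. The *score* of a state is

$$|P(X)|\,2^{-\ell(X)-(a_1+\dots+a_K)/K}.$$

There are finitely many states. Fix one, $(X,a)$, of maximum score, and scale $p$ by a positive constant so that $|P(X)|=1$. Every state $(Y,a')$ then satisfies

$$|P(Y)|\le2^{\,\ell(Y)-\ell(X)+\sum_i(a_i'-a_i)/K}.\tag{3.5}$$

We obtain a contradiction in each of three cases.

**Case 1.** $\ell(X)=K$. Let $V=\bigcup_i(A_i\setminus X_i)$, so that $|V|\le KJD$. Apply 2.2 to $P$ with the alternatives $X_i'=A_i\cup V$.

If $T$ is nonempty, then $X^T$ has level 0. Indeed, $V$ is covered by any player in $T$, and a column of $A_j\setminus V$ belongs to both $X_j$ and $X_j'$. With unchanged ages, $X^T$ satisfies 3.4. So 2.2 and 3.5 give $1\le(2^K-1)2^{-K}$, which is false.

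**Case 2.** All ages equal $J$. Apply 2.2 with $X_i'=A_i$, and give the players in $T$ age zero. For nonempty $T$, inequality 3.5 gives $|P(X^T)|\le2^{K-J/K}$. Thus $1\le2^{2K-20K^2}$, which is false.

**Case 3.** $\ell(X)<K$ and some age is less than $J$. Let $t=\ell(X)+1$. Let $B$ be the set of players of age $J$ and $I$ the set of the others. Renumber the players so that $1\in I$, and put $I'=I\setminus\{1\}$. For $T\subseteq B$, a superscript $T$ now means that the set of each player $i\in T$ is replaced by $A_i$.

Call a column of $A_i\cap C_t$ *clean* if in $X$ it is covered by player $i$ and by no other. By 3.4, each player has at least

$$H-JD-(K-1)(K+1)JD\ge D$$

clean columns. Since the $A_i$ are disjoint, the replacements for $T\subseteq B$ do not affect the clean columns of the players in $I$.

Let $N\ge0$ and $h=(h_i)_{i\in I'}$ be integers with $N+\sum|h_i|\le D$. Form $X[N,h]$ from $X$ by the following changes, using distinct clean columns throughout. Player 1 uncovers $N$ columns. If $h_i>0$, player 1 hands $h_i$ columns to player $i$. If $h_i<0$, player $i$ hands $-h_i$ columns to player 1. By the invariance of $P$, it does not matter which clean columns are used.

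We may therefore define linear functionals on the span of the corresponding monomials $u^Ns^h$, where $s^h=\prod_{i\in I'}s_i^{h_i}$, by

$$\Lambda_T(u^Ns^h)=P(X[N,h]^T),\qquad T\subseteq B.$$

Write $\Lambda$ for $\Lambda_\emptyset$. All the monomials below satisfy $N+\sum|h_i|\le d+Kw\le D$.

In passing to $X[N,h]$, the set of each player in $I$ changes by at most $D$ columns and the other sets do not change. So $X[N,h]^T$ is a state when the ages in $I$ are increased by one and the ages in $T$ are set to zero. Its level is at most $K$, and at most $t$ if $T$ is empty. By 3.5,

$$|\Lambda(u^Ns^h)|\le4,\qquad|\Lambda_T(u^Ns^h)|\le2^{K+1-20K^2}\quad(T\ne\emptyset).\tag{3.6}$$

Put $s_1=1$. Since $s_i-u=(1-u)+(s_i-1)$, we have

$$Q:=\frac{\omega(u)}{(1-u)^{|I|}}\prod_{i\in I}(s_i-u)
=\sum_{S\subseteq I'}\frac{\omega(u)}{(1-u)^{|S|}}\prod_{i\in S}(s_i-1).\tag{3.7}$$

We estimate $\Lambda(Q)$ in two ways.

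For the first, start from $X[N,(1,\dots,1)]$, where $0\le N\le d$, and choose the following alternatives. A player in $I'$ uncovers the column it has received, which replaces the factor $s_i$ by $u$. Player 1 uncovers one more clean column, which supplies a factor $u$. A player $i\in B$ changes to $A_i$. Each alternative changes only that player's set, so 2.2 applies and gives

$$\sum_{T\subseteq B}(-1)^{|T|}\Lambda_T\Big[u^N\prod_{i\in I}(s_i-u)\Big]=0.$$

By linearity, $\sum_T(-1)^{|T|}\Lambda_T(Q)=0$. From 3.2 and 3.7 we get $\|Q\|\le3(1+2d)^K\le3(300K^2)^K$. Using 3.6 for nonempty $T$, and $1200K^2\le2^{11K}$, we obtain

$$|\Lambda(Q)|\le6(1200K^2)^K\,2^{-20K^2}\le6\cdot2^{-9K^2}<0.02.\tag{3.8}$$

For the second estimate we use the sum in 3.7. The term for $S=\emptyset$ is $\omega$. Now $\Lambda(1)=P(X)$ has absolute value 1, and $\Lambda(u)$ has the opposite sign, because $X[1,0]$ has level $\ell(X)+1$. Since $\omega_1<0$, the first two terms of $\Lambda(\omega)$ have the same sign. By 3.1 and 3.6,

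$$|\Lambda(\omega)|\ge1-4(0.04)=0.84.\tag{3.9}$$

The other terms are small because of the smoothing. For $i\in I'$, let player $i$ hold $w+g_i$ of the spare columns that it shares with player 1 in $C_t$. A working column handed between these two players has the same effect on $p$ as a spare one. So, for fixed $N$, the value of $p$ depends on $g=(g_i)_{i\in I'}$ and $h$ only through $g+h$. Let $F_N(g+h)$ be its average over all the other random draws. Then

$$\Lambda(u^Ns^h)=\sum_gF_N(g)\prod_{i\in I'}\tau(g_i-h_i).$$

For fixed $N$, all values of $F_N$ have the same sign, since handing over columns does not change the level. Hence $|\Lambda(u^Ns^h)|$ is given by the same sum with $|F_N|$ in place of $F_N$. Applying 3.3 in each coordinate $i\in S$, and then 3.6, we get for $0\le N\le d$

$$\Big|\Lambda\Big[u^N\prod_{i\in S}(s_i-1)\Big]\Big|
\le w^{-|S|}\sum_{h\in\{-w,0,w\}^S}|\Lambda(u^Ns^h)|\le4(3/w)^{|S|},$$

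where $h_i=0$ outside $S$. By 3.2, the terms of 3.7 with nonempty $S$ contribute to $\Lambda(Q)$ at most

$$12\sum_{S\ne\emptyset}(3d/w)^{|S|}\le12[(1+0.03/K)^K-1]\le12[\exp(0.03)-1]<0.37$$

in absolute value. With 3.9 this gives $|\Lambda(Q)|>0.47$, contrary to 3.8. The lemma is proved. ∎

## 4 Local Minima Due to Symmetry

Blum (1989) found a line of stationary points for XOR on which the hidden weights vanish and the output is constant, and asserted that they are local minima. They were later shown to be saddle points (Sprinkhuizen-Kuyper and Boers 1994). For $f_n$, with suitably weighted patterns, the corresponding points of a small symmetric network are true local minima.

For a probability distribution $\mu$ on the inputs, define the mean square error and the cross-entropy error by

$$E_\mu=\sum_x\mu(x)[z(x)-f_n(x)]^2/2,\qquad
E'_\mu=\sum_x\mu(x)\ln\{1+\exp[-\chi(x)p(x)]\},$$

where $\chi=2f_n-1$. By Theorem 2, both have infimum zero for unconstrained sigmoidal networks with $2m$ hidden units.

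**Theorem 3.** *There is a distribution $\mu$, invariant under all row permutations, with the following property. Let $G$ be a group of row permutations and let $k<|G|$. Among $G$-symmetric sigmoidal networks with $k$ hidden units, every parameter vector with constant output $z=1/2$ is a local minimum of $E_\mu$, of value $1/8$, and an absolute minimum of $E'_\mu$, of value $\ln2$.*

**Proof.** Let $\mathcal V$ be the linear span of all hidden units, with arbitrary activations, whose weight matrices have two equal rows. It contains the constants and is invariant under row permutations. By Theorem 2, the subspace $\{\chi p:p\in\mathcal V\}$ does not meet the open positive orthant. By the separating hyperplane theorem, it is orthogonal to a nonzero nonnegative vector. Normalize this vector and average it over the row permutations. We obtain an invariant distribution $\mu$ with

$$\sum_x\mu(x)\chi(x)p(x)=0\qquad\text{for all }p\in\mathcal V.\tag{4.1}$$

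Every network in the statement has $p\in\mathcal V$. By convexity, $\ln[1+\exp(-\alpha)]\ge\ln2-\alpha/2$. So 4.1 gives $E'_\mu\ge\ln2$, with equality when $p=0$.

For the mean square error, put $v=p/2$, so that $z=(1+\tanh v)/2$. Using 4.1, we find

$$8E_\mu-1=\sum_x\mu(x)\big[\tanh^2v+2\chi\,(v-\tanh v)\big].$$

If $|v|\le1/2$, then $\tanh^2v\ge v^2/2$ and $2|v-\tanh v|\le2|v|^3/3\le v^2/3$. Thus $E_\mu\ge1/8$ whenever $|p|\le1$ on all inputs. This holds in a neighborhood of any parameter vector with $p=0$. ∎

The worst-case cost of symmetry for one hidden layer is thus the order of the group, up to a polynomial factor, when the rows may have polynomial length. Our construction uses long rows and exponentially large weights. It remains open how short the rows can be, and how far the gap of Example 2 can be widened when the weights of the unconstrained network are polynomially bounded.
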